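# Coordinated Error Diffusion for Discrete Energy Resources: Exact Growth Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much energy error individual devices must absorb when an aggregator rounds their setpoints jointly and in real time. Suppose that, at every step, $d$ linear network outputs must be preserved exactly and all but $m$ of $n$ devices must receive implementable commands. For any fixed set of device types, the smallest achievable accumulated error per device is $\Theta(n^\kappa)$, where $\kappa$ is an explicit rational number determined by the linear dependencies among the devices' sensitivities. In general position, $\kappa=m/(m-d+1)$. Suppose instead that all commands must be implementable and the outputs may deviate by $\Delta$. The worst-case accumulated error over $T\ge n^3$ steps is then of order $\min\{n/\Delta,\sqrt{n\ln T/\Delta}\}$, with constants independent of $d$, throughout a range that is specified. The upper bounds use invariant sets obtained by a dimension count.

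## I. Introduction

This paper concerns the last step in the real-time optimization of distributed energy resources (DERs), where relaxed setpoints are converted into commands that discrete devices can execute. In the framework of Bernstein and Dall'Anese [1], an aggregator splits its net setpoint among its devices, and each discrete device then runs error diffusion on its own. Two errors result.

*c1)* Each device accumulates a difference between requested and delivered energy. Error diffusion keeps it bounded [1, Theorem 4], [2].

*c2)* Net powers, voltages and currents deviate from their requested values. This *ripple* enters the measurements that drive the feedback loop, and independent error diffusion does not control it. For example, $n$ identical on/off loads asked for half their rating switch in unison and produce a ripple of $n/2$.

At a single instant, c2) is avoidable. By the Shapley–Folkman lemma [3], any $d$ linear outputs can be preserved while all but $d$ devices are moved to implementable setpoints. Repeating this may, however, shortchange the same devices indefinitely. We ask: *what does it cost in c1) to control c2) at every step, without knowing future setpoints?*

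The closest earlier results concern one output with equal weights, preserved exactly. The optimal error is then linear in $n$, as shown for carpool scheduling [4] and for the variable-processor cup game [5]. For online apportionment it is exactly $(n-1)/2$ [6]. Kuszmaul and Narayanan [7] showed that order $n^3$ steps are necessary and sufficient to force a linear error. They also treated a scheduler with faster processors, a relaxation different from ripple. If the inputs are known in advance, the error can be kept below one [6].

Invariant sets for error diffusion were developed in [8], [2]. Related bounds for sum-up rounding appear in [9]. Randomized rounding of DER setpoints was analyzed in [10], with a variance bound that grows with the number of devices. We know of no earlier sharp bounds for several outputs, or for the dependence on the ripple.

The contributions are as follows.

*i)* We bound the accumulated error, uniformly in time, for every sensitivity matrix and every number $m\ge d$ of exceptional devices (Theorem 1).

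*ii)* We find the exact growth exponent of the optimal error for every fixed set of device types (Theorem 2). Linear growth is special: preserving both active and reactive power costs $n^2,n^{3/2},n^{4/3},\dots$ for $m=2,3,4,\dots$

*iii)* We find the trade-off among ripple, accumulated error and horizon, up to absolute constants (Theorem 3). Over polynomial horizons, a constant ripple reduces the error to order $\sqrt{n\ln n}$.

## II. Preliminaries and System Model

*Notation:* $[n]:=\{1,\dots,n\}$, and $\mathsf{ch}$ is the convex hull. For $J\subseteq[n]$, $\mathbb R^J$ is the space of vectors supported on $J$, while $\mathbf w_J$ and $\mathbf A_J$ keep the entries or columns indexed by $J$. The *width* of a set in a coordinate is the largest value of that coordinate minus the smallest.

### A. DER Model

Each of $n$ devices has a scalar setpoint, as does a load with a fixed power factor. The setpoint is measured in units of the device's largest step. At time $k$, device $i$ can implement a nonempty finite set $\tilde{\mathcal X}_i^{(k)}\subset\mathbb R$, whose consecutive elements differ by at most one. As in [1], a locked device has a singleton set.

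The input at time $k$ consists of these sets and of relaxed setpoints $x_i^{(k)}\in\mathsf{ch}\,\tilde{\mathcal X}_i^{(k)}$. Inputs are arbitrary, so they may come from a feedback loop. A *policy* selects commands $u_i^{(k)}\in\mathsf{ch}\,\tilde{\mathcal X}_i^{(k)}$ deterministically from present and past inputs. Its accumulated error is
$$\boldsymbol\epsilon^{(k)}:=\sum_{\ell=1}^k\big(\mathbf x^{(\ell)}-\mathbf u^{(\ell)}\big).$$

### B. Network Model

The monitored outputs depend linearly on the setpoints through a fixed matrix $\mathbf A\in\mathbb R^{d\times n}$. They may be net powers, or the linearized voltages and currents of [1]. The columns of $\mathbf A$ are nonzero and have norm at most one in a given norm $\|\cdot\|$ on $\mathbb R^d$. Define
$$\mathcal N_J:=\ker\mathbf A\cap\mathbb R^J,\qquad \nu(J):=\dim\mathcal N_J=|J|-\operatorname{rank}\mathbf A_J .$$
Thus $\mathcal N_J$ collects the exchanges among the devices in $J$ that leave the outputs unchanged.

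## III. Coordinated Error Diffusion

### A. Formalizing the Requirements

A policy is *$m$-exact* if, at every step, $\mathbf A\mathbf u^{(k)}=\mathbf A\mathbf x^{(k)}$ and $u_i^{(k)}\in\tilde{\mathcal X}_i^{(k)}$ for all but at most $m$ devices. Let $E_m(\mathbf A)$ be the infimum, over such policies, of the supremum of $\|\boldsymbol\epsilon^{(k)}\|_\infty$ over all inputs and times. No such policy exists if $m<\operatorname{rank}\mathbf A$, since the unlocked devices may have $m+1$ independent columns.

A policy has *ripple $\Delta$* if all its commands are implementable and $\|\mathbf A(\mathbf u^{(k)}-\mathbf x^{(k)})\|\le\Delta$ at every step. Let $E(\mathbf A,\Delta,T)$ be the corresponding optimal error over times $k\le T$, where $T=\infty$ is allowed.

### B. Real-time Algorithm

Let $\mathcal K\subset\mathbb R^n$ be compact and convex, with $\mathbf 0\in\mathcal K$. Call $\mathcal K$ *wide along* a subspace $\mathcal L$ if, for every $\mathbf p\in\mathcal K$, the section $\mathcal K\cap(\mathbf p+\mathcal L)$ has width at least one in some coordinate. Sections through boundary points are included, so a large cube generally fails this test. The next lemma is the main tool.

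**Lemma 1.** Let $1\le\nu<s\le n$. For each $J$ in a family of $s$-element subsets of $[n]$, let $\mathcal L_J\subset\mathbb R^J$ be a subspace of dimension $\nu$. Some $\mathcal K\subseteq[-R,R]^n$ is wide along every $\mathcal L_J$, where
$$R:=3\left[s\,(\nu+1)^{s-\nu}\binom{n-1}{s-1}\right]^{1/\nu}.\qquad\square$$

The algorithm takes a set $\mathcal K$ that is wide along $\mathcal N_F$ whenever $|F|=m+1$. It stores two vectors $\mathbf p$ and $\mathbf r$, both initially zero.

---

**Coordinated error-diffusion algorithm.** At each time:

**[S1]** Set $\mathbf y=\mathbf x$. Let $I_i$ be the smallest interval that contains $x_i$ and has implementable endpoints. Call $i$ *fractional* while $y_i$ is not an endpoint of $I_i$.

**[S2]** While there is a set $F$ of $m+1$ fractional devices, find $\mathbf z\in\mathcal N_F$ such that $\mathbf p-\mathbf z\in\mathcal K$, $y_i+z_i\in I_i$ for all $i\in F$, and at least one of these values is an endpoint. Replace $(\mathbf y,\mathbf p)$ by $(\mathbf y+\mathbf z,\mathbf p-\mathbf z)$.

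**[S3]** Let $F$ be the remaining fractional devices, and set $u_i=y_i$ outside $F$. On $F$, apply one of the following rules, fixed in advance.

- **[S3a]** Set $u_i=y_i$.
- **[S3b]** Let $u_i$ be an endpoint of $I_i$ closest to $y_i+r_i$.
- **[S3c]** Put $\theta=\Delta/(2m)$ and $\eta=8\theta$. Let $y_i'$ be the projection onto $I_i$ of $y_i+\theta$ if $r_i\ge0$, and of $y_i-\theta$ otherwise. Let $\phi_i$ be the affine function that equals $2\cosh(\eta(r_i+y_i-t))$ at both endpoints $t$ of $I_i$. Find a vertex minimizer of $\sum_{i\in F}\phi_i(u_i)$ subject to $u_i\in I_i$ and $\mathbf A_F\mathbf u_F=\mathbf A_F\mathbf y'_F$. Move each interior coordinate to an endpoint minimizing $\phi_i$.

**[S4]** Command $\mathbf u$, and add $\mathbf y-\mathbf u$ to $\mathbf r$.

---

**Lemma 2.** Step [S2] is always feasible and terminates. After each time step, $\boldsymbol\epsilon^{(k)}=\mathbf p+\mathbf r$ with $\mathbf p\in\mathcal K$. Moreover:

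(a) with [S3a], the policy is $m$-exact and $\mathbf r=\mathbf 0$;

(b) with [S3b], it has ripple $m$, and $\|\mathbf r\|_\infty\le1/2$;

(c) with [S3c] and $\Delta\ge2d$, it has ripple $\Delta$, and $\|\mathbf r\|_\infty\le1+m\ln(3nT)/(4\Delta)$ up to time $T$. $\square$

Proofs are in the Appendix. We add two remarks.

1. Rounding by moves in a kernel is the method of Beck and Fiala [11]. Here the moves must also keep $\mathbf p$ inside $\mathcal K$.

2. Lemma 1 is an existence result and gives no polynomial-time implementation. For $d=1$, pairwise accounts in the spirit of [4] do give one. Split the devices into $m$ nearly equal blocks. For each pair $J$ within a block, take the centered segment of $\ell_\infty$-length one in $\mathcal N_J$, and let $\mathcal K$ be the Minkowski sum of these segments. Any $m+1$ devices include such a pair, and $\|\mathbf p\|_\infty\le n/(2m)$. Each pass of [S2] then updates one scalar account.

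## IV. Performance Analysis

We begin with a bound valid for every network. Let
$$\mu:=\max\{1,\lceil2(d-1)\log_2(6n)\rceil\}.$$

**Theorem 1.** For every $\mathbf A$ and $d\le m\le n$,
$$E_m(\mathbf A)\le3\left[(m+1)(m-d+2)^d\binom{n-1}{m}\right]^{1/(m-d+1)}.\tag{1}$$
If $m\ge\mu$, the right-hand side is at most $100\,n/m$. $\square$

For fixed $m$ and $d$, the bound is $O(n^{m/(m-d+1)})$. The next theorem shows that this exponent cannot be improved in general, and finds the correct one for structured networks. For $\operatorname{rank}\mathbf A\le m<n$, define
$$\kappa:=\max_{|F|=m+1}\ \min_{J\subseteq F,\ \nu(J)>0}\ \frac{|J|-1}{\nu(J)}.\tag{2}$$
The maximum reflects the input's choice of unlocked devices. The minimum reflects the aggregator's choice of the devices that exchange power.

**Theorem 2.** Fix finitely many nonzero vectors in $\mathbb R^d$, called types, and an integer $m$ at least their rank. Let the $n$ columns of $\mathbf A$ consist of equally many copies of each type. For all large $n$, the number $\kappa$ does not depend on $n$, and
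$$c\,n^{\kappa}\le E_m(\mathbf A)\le C\,n^{\kappa}.$$
Here $c>0$ depends only on $m$ and the types, and $C$ only on $m$. The upper bound holds for every matrix for which (2) is defined. $\square$

**Corollary 1.** If $m\ge d$ and there are $m+1$ types of which any $d$ are linearly independent, then $E_m(\mathbf A)=\Theta\big(n^{m/(m-d+1)}\big)$. $\square$

Indeed, taking $J=F$ in (2) gives $\kappa\le m/(m-d+1)$. For the $m+1$ types in question, the ratio in (2) is $(|J|-1)/(|J|-d)$, which is smallest at $J=F$.

We next require all commands to be implementable.

**Theorem 3.** Let $2d\le\Delta\le n$ and $n^3\le T\le\infty$, and put
$$\Lambda:=\min\left\{\frac n\Delta,\ \sqrt{\frac{n\ln T}{\Delta}}\right\}.$$

(i) If $\Lambda\le n/\mu$, then $E(\mathbf A,\Delta,T)\le202\,\Lambda$ for every $\mathbf A$.

(ii) If all columns of $\mathbf A$ equal the same unit vector, then $E(\mathbf A,\Delta,T)\ge\Lambda/72$, even for on/off devices that are never locked. $\square$

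The condition in (i) holds if $d=1$, if $\Delta\ge\mu$, or if $\ln T\le n\Delta/\mu^2$. In that range, no network is harder than a fleet of identical loads, up to an absolute constant. Part (ii) also shows that the bounded errors of independent error diffusion can only be had with a ripple of order $n$.

## V. Examples

*Active power only.* Here $d=1$ and $\kappa=1$, whatever the device ratings. By the second remark in Section III, the bound in Theorem 3(i) is attained in polynomial time.

*Active and reactive power.* Let $d=2$ and $m\ge2$. If the types have at least $m+1$ pairwise nonparallel directions in the $(P,Q)$ plane, the optimal error is $\Theta(n^{m/(m-1)})$. Otherwise every $F$ in (2) contains a parallel pair, and the error is $\Theta(n)$. In both cases, a ripple of $4$ permits an error of $O(\sqrt{n\ln n})$ over any polynomial horizon.

*Three phases.* Monitor $P$ and $Q$ on each phase, so that $d=6$, and let each device affect one phase. Put $s=\lceil(m+1)/3\rceil$ for $m\ge6$, and assume at least $s$ pairwise nonparallel types on each phase. Every $F$ has $s$ devices on some phase, so $\kappa\le(s-1)/(s-2)$. An evenly spread $F$ gives equality, because $\nu$ is additive over phases. For $m=6$ the error is therefore $\Theta(n^2)$, against $\Theta(n^6)$ for six outputs in general position.

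## VI. Concluding Remarks

Shapley–Folkman rounding can be repeated forever with bounded accumulated errors, and (2) gives the exact exponent of its cost. The lower bounds are worst-case statements, so a particular feedback controller may generate easier inputs.

Two questions remain open. One is whether the optimal exponents can be attained in polynomial time for general $\mathbf A$. The other is the case left out of Theorem 3(i), in which $d\ge2$, $\Delta<\mu$ and $T>\exp(n\Delta/\mu^2)$.

## Appendix

### A. Proof of Lemma 1

We construct a nonzero function on a grid whose low-order moments vanish along every $\mathcal L_J$, and build $\mathcal K$ from its support. Such functions resemble the switching components of discrete tomography [12]. The dimension count in Step 2 is a form of the quantum Lovász local lemma of Ambainis, Kempe and Sattath [13]. We prove the version needed, arranging the induction as in Rosenfeld's counting method [14].

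*Step 1: the equations.* Fix $J$. In a basis matrix of $\mathcal L_J$, choose $\nu$ rows $G\subset J$ whose determinant has the largest absolute value. Put $H=J\setminus G$. By Cramer's rule,
$$\mathcal L_J=\{\mathbf z\in\mathbb R^J:\mathbf z_H=\mathbf W\mathbf z_G\},$$
where the entries of $\mathbf W$ lie in $[-1,1]$. Assume for now that these entries lie in $M^{-1}\mathbb Z$ for all $J$, with $M$ a positive integer.

Let $D=\lceil4R/3\rceil$, so that $D\le2R$. Let $\mathcal G=M^{-1}\mathbb Z\cap[0,D)$ and $N=|\mathcal G|=DM$. Call $\mathbf w,\mathbf w'\in\mathcal G^J$ equivalent if $\mathbf w-\mathbf w'\in\mathcal L_J$ and $\mathbf w_G-\mathbf w_G'$ is an integer vector. The class of $\mathbf w$ is determined by
$$\big(\mathbf w_G-\lfloor\mathbf w_G\rfloor,\ \ \mathbf w_H-\mathbf W\lfloor\mathbf w_G\rfloor\big).$$
The first component takes $M^\nu$ values. Each entry of the second lies in $M^{-1}\mathbb Z$ and in a fixed interval of length less than $(\nu+1)D$. Hence there are at most $M^\nu((\nu+1)N)^{s-\nu}$ classes.

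The *$J$-equations* for a function $f$ on $\mathcal G^J$ are
$$\sum_{\mathbf w\in\mathcal C}f(\mathbf w)\,\pi(\mathbf w_G)=0,\tag{3}$$
for every class $\mathcal C$ and every monomial $\pi$ of total degree less than $\nu$. There are $\binom{2\nu-1}{\nu}\le4^{\nu-1}$ such monomials. The number of $J$-equations is therefore at most $\rho N^s$, where
$$\rho:=\frac{4^{\nu-1}(\nu+1)^{s-\nu}}{D^\nu}\le\frac1{4s\binom{n-1}{s-1}}.\tag{4}$$

*Step 2: a common nonzero solution.* For $U\subseteq[n]$, let $V_U$ be the space of real functions on $\mathcal G^U$ that satisfy the $J$-equations for each $J\subseteq U$ in the family, at every value of the coordinates in $U\setminus J$. Write $v(U)=\dim V_U$, so $v(\emptyset)=1$. Let $\beta=1-1/s$. We show by induction on $|U|$ that
$$v(U)\ge\beta N\,v(U\setminus\{i\})\quad\text{for all }i\in U.\tag{5}$$

Imposing only the equations with $i\notin J$ gives a space $V'$ of dimension $Nv(U\setminus\{i\})$. Now take $J\subseteq U$ with $i\in J$, and $f\in V'$. Each slice $f(\mathbf w_J,\cdot)$ belongs to $V_{U\setminus J}$. So does the left-hand side of (3), viewed as a function of the coordinates in $U\setminus J$. Each $J$-equation thus imposes at most $v(U\setminus J)$ linear conditions on $V'$.

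Applying the induction hypothesis $s-1$ times, and using $\beta^{1-s}\le\mathrm e$, gives
$$v(U\setminus J)\le\mathrm e\,N^{1-s}\,v(U\setminus\{i\}).$$
At most $\binom{n-1}{s-1}$ sets $J$ contain $i$. Therefore
$$v(U)\ge N\,v(U\setminus\{i\})\left[1-\mathrm e\rho\binom{n-1}{s-1}\right],$$
and (4) yields (5). In particular, $V_{[n]}$ contains a nonzero function $f$. Let $S\subset[0,D]^n$ be its support.

*Step 3: widths.* Fix $J$ and $\mathbf w^\circ\in S$. Let $S(\mathbf w^\circ)$ consist of the points of $S$ that agree with $\mathbf w^\circ$ outside $J$ and are equivalent to it on $J$. These points lie in $\mathbf w^\circ+\mathcal L_J$ and are distinguished by their $G$-coordinates. Let $Y_g$ be the set of values that coordinate $g$ takes on them. The polynomial
$$\prod_{g\in G}\ \prod_{t\in Y_g\setminus\{w_g^\circ\}}(w_g-t)$$
vanishes at every point of $S(\mathbf w^\circ)$ except $\mathbf w^\circ$. Since $f(\mathbf w^\circ)\ne0$, (3) forces its degree $\sum_g(|Y_g|-1)$ to be at least $\nu$. Elements of $Y_g$ differ by integers. Hence the widths of $S(\mathbf w^\circ)$ in the coordinates of $G$ sum to at least $\nu$.

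Set $\mathcal K=\frac12(\mathsf{ch}\,S-\mathsf{ch}\,S)$, which contains $\mathbf 0$ and lies in $[-R,R]^n$. Any $\mathbf p\in\mathcal K$ equals $\sum_t\lambda_t\mathbf w^t$ with $\mathbf w^t\in S$, where the positive coefficients sum to $1/2$ and the negative ones to $-1/2$. The section $\mathcal K\cap(\mathbf p+\mathcal L_J)$ contains the Minkowski sum $\sum_t\lambda_tS(\mathbf w^t)$. Widths add under Minkowski sums and $\sum_t|\lambda_t|=1$, so the section's widths in $G$ sum to at least $\nu=|G|$. One of them is at least one.

*Step 4: arbitrary subspaces.* Truncate the entries of each $\mathbf W$ toward zero to multiples of $1/M$, and let $\mathcal K_M$ be the resulting set. By Blaschke's selection theorem, a subsequence converges in Hausdorff distance to a compact convex $\mathcal K\subseteq[-R,R]^n$ containing $\mathbf 0$.

Given $\mathbf p\in\mathcal K$, choose $\mathbf p_M\in\mathcal K_M$ tending to $\mathbf p$. Choose two points of the perturbed section through $\mathbf p_M$ at $\ell_\infty$-distance at least one. Along a further subsequence, they converge to two such points of $\mathcal K\cap(\mathbf p+\mathcal L_J)$. $\blacksquare$

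### B. Proof of Lemma 2

The set $\mathcal Z=\{\mathbf z\in\mathcal N_F:\mathbf p-\mathbf z\in\mathcal K\}$ is convex, contains $\mathbf 0$, and has two points that differ by at least one in some coordinate of $F$. Each $I_i$ has length at most one. Hence, for some $\mathbf z\in\mathcal Z$, the point $\mathbf y_F+\mathbf z_F$ lies outside the interior of $\prod_{i\in F}I_i$. Shrinking $\mathbf z$ toward zero puts this point on the boundary, as [S2] requires.

Each pass removes a fractional device and preserves both $\mathbf A\mathbf y$ and $\mathbf p+\mathbf y$. This proves the initial assertions and (a).

For (b), at most $m$ devices move in [S3b], each by at most one. If $y_i+r_i\in I_i$, the new $|r_i|$ is at most $1/2$. Otherwise it is at most the old $|r_i|$.

For (c), a vertex of the linear program has at most $d$ interior coordinates. The ripple is thus at most $m\theta+d\le\Delta$.

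Let $\Phi=\sum_i2\cosh(\eta r_i)$. After the update, the devices in $F$ contribute $\sum_F\phi_i(u_i)\le\sum_F\phi_i(y_i')$ to $\Phi$. We can write
$$\phi_i(y_i')=\mathbb E\big[\mathrm e^{\eta(r_i+y_i-Z)}+\mathrm e^{-\eta(r_i+y_i-Z)}\big],$$
where $Z$ is a random endpoint of $I_i$ with mean $y_i'$. The following drift estimate is of the kind used in [7, Section 7].

By symmetry, assume $r_i\ge0$. The second term is then at most $\mathrm e^\eta$. If $y_i'$ is the upper endpoint, the first term is at most $\mathrm e^{\eta r_i}$. Otherwise $y_i-Z$ has mean $-\theta$ and range at most one, so Hoeffding's lemma gives
$$\mathbb E\,\mathrm e^{\eta(y_i-Z)}\le\mathrm e^{-\eta\theta+\eta^2/8}=1.$$
In both cases, $\phi_i(y_i')\le2\cosh(\eta r_i)+\mathrm e^\eta$. Up to time $T$, it follows that
$$\mathrm e^{\eta\|\mathbf r\|_\infty}\le\Phi\le2n+nT\mathrm e^\eta\le3nT\mathrm e^\eta .$$
Since $\eta=4\Delta/m$, this proves (c). $\blacksquare$

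### C. Proof of Theorem 1

If $m=n$, take $\mathcal K=\{\mathbf 0\}$. Otherwise apply Lemma 1 with $s=m+1$ and $\nu=m-d+1$, choosing any $\nu$-dimensional subspace of each $\mathcal N_J$. Lemma 2(a) gives (1).

If $m\ge\mu$, then $\nu\ge m/2\ge(d-1)\log_2(6n)$. Use $\binom{n-1}m\le(\mathrm en/m)^{\nu+d-1}$ and $\nu+1\le2m$. The bracket in (1) is at most
$$(\mathrm en/m)^\nu\,(6n)^{d-1}\,(2\nu+1)(\nu+1)\le(\mathrm en/m)^\nu\,2^\nu\,6^\nu .$$
The bound is therefore at most $36\,\mathrm e\,n/m\le100\,n/m$. $\blacksquare$

### D. Proof of Theorem 2

Once every type has $m+1$ copies, further copies do not change (2). Since the columns are nonzero, $\nu(J)\le|J|-1$ for nonempty $J$, and so $\kappa\ge1$.

*Upper bound.* Consider each pair $(s,\nu)$ with $1\le\nu<s\le m+1$ and $(s-1)/\nu\le\kappa$. Apply Lemma 1 to all $\mathcal N_J$ with $|J|=s$ and $\nu(J)=\nu$. The Minkowski sum $\mathcal K$ of the resulting sets lies in $[-Cn^\kappa,Cn^\kappa]^n$, with $C$ depending only on $m$.

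A Minkowski sum is wide along any subspace along which a summand is wide. By (2), every $F$ of size $m+1$ contains one of the sets $J$ used, and $\mathcal N_J\subseteq\mathcal N_F$. Lemma 2(a) applies.

*Lower bound.* Put $s=m+1$, and let $\mathbf b_1,\dots,\mathbf b_s$ be the columns of a maximizing set in (2). Choose $s$ disjoint groups of $q=\Theta(n)$ devices each, where group $t$ has column $\mathbf b_t$ and $q\ge2$. Lock all other devices permanently, and work in dimension $N=sq$. A *transversal* $F$ contains one device from each group.

Let $\boldsymbol\Pi$ be the orthogonal projector onto the kernel $\mathcal L\subset\mathbb R^s$ of $[\mathbf b_1\cdots\mathbf b_s]$. Define $\nu(J)$ for $J\subseteq[s]$ from these columns, and let $\nu=\nu([s])$. Put $\delta=q^{-\kappa}\le1/2$. By (2),
$$q^{|J|-1}\delta^{\nu(J)}\ge1\quad\text{for all nonempty }J\subseteq[s].\tag{6}$$
Define
$$\Omega:=\{\mathbf w\in[-1,1]^N:\ \|\boldsymbol\Pi\mathbf w_F\|_2\ge\delta\text{ for every transversal }F\}.$$
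We show that $\Omega$ has small volume, whereas a policy with small error would force it to have large volume. All constants below are positive and depend only on $\mathbf b_1,\dots,\mathbf b_s$.

*Step 1: $\operatorname{vol}\Omega\le2^N\mathrm e^{-\gamma N}$ for a constant $\gamma$.* We use Bollobás's device of counting disjoint copies [15]. Let $\mathbf w$ be uniform on the cube, and call $F$ *flat* if $\|\boldsymbol\Pi\mathbf w_F\|_2<\delta$. The cube $[-1,1]^s$ contains the product of the ball of radius $\delta$ in $\mathcal L$ and the ball of radius $1/2$ in $\mathcal L^\perp$. Hence $F$ is flat with probability at least $c_1\delta^\nu$.

The restriction of $\boldsymbol\Pi$ to the coordinates outside $J$ has rank $\nu-\nu(J)$. A linear image of the uniform distribution on a cube has bounded density on its range. So, given the entries of $\mathbf w_F$ in positions $J$, the probability that $F$ is flat is at most $c_2\delta^{\nu-\nu(J)}$.

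Let $Y_F$ count the flat transversals that meet $F$, including $F$ itself if it is flat. Grouping them by their intersection with $F$ and using (6),
$$\mathbb E[Y_F\mid\mathbf w_F]\le\sum_{J\ne\emptyset}q^{s-|J|}c_2\,\delta^{\nu-\nu(J)}\le2^sc_2\,q^{s-1}\delta^\nu .$$
Let $X$ be the largest number of pairwise disjoint flat transversals. The Caro–Wei inequality [16] states that a graph has an independent set of size at least $\sum_v1/(1+\deg v)$. It gives $X\ge\sum_{F\text{ flat}}1/Y_F$. By Jensen's inequality,
$$\mathbb EX\ge\frac{q^s\,c_1\delta^\nu}{2^sc_2\,q^{s-1}\delta^\nu}=:c_3q .$$
Changing one coordinate of $\mathbf w$ changes $X$ by at most one. For such a function, McDiarmid's inequality [17] gives $\Pr(X\le\mathbb EX-t)\le\mathrm e^{-2t^2/N}$. Thus $\Pr(\mathbf w\in\Omega)=\Pr(X=0)\le\mathrm e^{-\gamma N}$, with $\gamma=2c_3^2/s^2$.

*Step 2: the volume forced by a policy.* Take an $m$-exact policy with error at most $E$. Use only inputs of the following form. The devices of one transversal $F$ have set $\{0,1\}$ and setpoint $1/2$, and the others are locked. At least one device of $F$ must be rounded. The accumulated error therefore changes by some $\mathbf z\in\mathcal N_F$ with $\|\mathbf z\|_\infty=1/2$.

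Let $\mathcal R\subseteq[-E,E]^N$ be the closure of the set of errors reached under these inputs. By compactness, for every $\mathbf p\in\mathcal R$ and every transversal $F$, there is such a $\mathbf z$ with $\mathbf p+\mathbf z\in\mathcal R$.

Put $h=1/(4\delta)$. If $E\ge h$ we are done, so assume $E<h$. For $\mathbf v\in[-(h-E),h-E]^N$, let $\mathbf p(\mathbf v)$ be a point of $\mathcal R$ farthest from $\mathbf v$ in Euclidean distance. Set $\mathbf w(\mathbf v)=\mathbf v-\mathbf p(\mathbf v)\in[-h,h]^N$. For each $F$ and the associated $\mathbf z$, we have $\|\mathbf w-\mathbf z\|_2\le\|\mathbf w\|_2$. Hence
$$\|\mathbf z\|_2^2\le2\,\mathbf w^{\mathsf T}\mathbf z\le2\,\|\boldsymbol\Pi\mathbf w_F\|_2\,\|\mathbf z\|_2 .$$
It follows that $\|\boldsymbol\Pi\mathbf w_F\|_2\ge1/4=h\delta$ for every $F$. That is, $\mathbf w(\mathbf v)\in h\Omega$.

Adding the farthest-point inequalities at $\mathbf v$ and $\mathbf v'$ gives $(\mathbf p(\mathbf v)-\mathbf p(\mathbf v'))^{\mathsf T}(\mathbf v-\mathbf v')\le0$. Consequently,
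$$\|\mathbf w(\mathbf v)-\mathbf w(\mathbf v')\|_2\ge\|\mathbf v-\mathbf v'\|_2 .$$
The cube $[-(h-E),h-E]^N$ is therefore the image of a subset of $h\Omega$ under a $1$-Lipschitz map. Such maps do not increase Lebesgue outer measure. By Step 1, $(h-E)^N\le h^N\mathrm e^{-\gamma N}$, and so
$$E\ge\tfrac14(1-\mathrm e^{-\gamma})\,q^\kappa.\qquad\blacksquare$$

### E. Proof of Theorem 3

*(i)* The hypotheses give $\Lambda\ge1$. Take $m=\lfloor n/\Lambda\rfloor$, so that $\mu\le m\le n$ and $m\ge n/(2\Lambda)$. The set $\mathcal K$ from the proof of Theorem 1 gives $\|\mathbf p\|_\infty\le200\Lambda$.

If $\Lambda=n/\Delta$, then $m\le\Delta$, and Lemma 2(b) completes the proof. Otherwise $\Lambda^2=n\ln T/\Delta$. Since $3n\le T$, Lemma 2(c) gives
$$\|\mathbf r\|_\infty\le1+\frac{n\ln T}{2\Lambda\Delta}=1+\frac\Lambda2\le2\Lambda .$$

*(ii)* We combine the splitting move of [7] with an exponential potential. All sets are $\{0,1\}$ and all setpoints will be half-integers, so the errors are half-integers too. Suppose they stay in $[-E,E]$ up to time $T$. They then take at most $Q:=4E+1$ values.

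At each step, choose a value $\ell$ shared by at least $n/Q$ devices. Request $x_i=1$, $1/2$ or $0$ according as $\epsilon_i>\ell$, $\epsilon_i=\ell$ or $\epsilon_i<\ell$. In these three cases, the increment $z_i=x_i-u_i$ is nonnegative, equal to $\pm1/2$, and nonpositive, respectively. The ripple constraint gives $\sum_iz_i\ge-\Delta$. The first step forces $E\ge1/2$, so $Q\le6E$. It suffices to show that $Q\ge\Lambda/12$.

Put $\eta=24\Delta Q/n$. If $\eta>2$, then $Q>n/(12\Delta)\ge\Lambda/12$. Otherwise consider $\Psi=\sum_i\mathrm e^{\eta\epsilon_i}$. We have $\mathrm e^t-1\ge t$ for all $t$, and $\mathrm e^t-1\ge t+t^2/3$ for $|t|\le1$. Given the signs of the $z_i$, each step increases $\Psi$ by at least
$$\mathrm e^{\eta\ell}\left(\eta\sum_iz_i+\frac nQ\cdot\frac{\eta^2}{12}\right)\ge\mathrm e^{-\eta E}\,\eta\Delta .$$
Since $0\le\Psi\le n\mathrm e^{\eta E}$, the horizon $T$ is finite, and
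$$\mathrm e^{2\eta E}\ge T\eta\Delta/n\ge T/n^2\ge T^{1/3}.$$
Thus $\frac13\ln T\le2\eta E\le12\Delta Q^2/n$, which gives $Q\ge\Lambda/6$. $\blacksquare$
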